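# NEARLY TIGHT BUDGETS FOR ADAPTIVE MULTI-SOURCE DATA COLLECTION WITH GAUSSIAN MULTI-INDEX TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When target labels are scarce, a learner must spend source labels to discover which sites are worth sampling. We determine the cost of this search in a Gaussian model. There are $K$ linear sources in dimension $d$, with bounded signal and noise and known, well-conditioned covariate shifts. The target response is a known Lipschitz function of a fixed number of unknown orthonormal mixtures of the source responses, with $\ell_1$-bounded weights. The number $m$ of target labels lies between a large multiple of $\varepsilon^{-2}\log K$ and a small multiple of $d$. We prove that the minimax source budget for small excess target error $\varepsilon$ is, up to a factor $O(\log K)$,
$$\frac d\varepsilon+\frac{Kd}{m\varepsilon^2}+\frac{Kd}{m^{1/\ell^\star}},$$
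whereas non-adaptive collection needs $\Theta(Kd/\varepsilon)$ labels. Here $\ell^\star$ is the generative leap exponent, known as a measure of computational hardness. In data collection it limits every policy, regardless of computation. At fixed accuracy and for $m$ below a small multiple of $\sqrt d$, we also determine the budget for each number of rounds, up to the same factor. For every $T\ge2$, there are targets for which round $T+1$ saves a polynomial factor.

## 1 INTRODUCTION

A hospital with few labeled records may be able to request data from hundreds of partner sites. The sites differ in their patients and in how outcomes depend on covariates, and few of them may matter. Learning an accurate model at every site would reveal which ones do, but that is the expense adaptive collection is meant to avoid. The basic question is how cheaply a site's value can be discovered.

Anonymous (2026) formulate this problem as a belief Markov decision process (MDP), in which the target predictor is a linear or nonlinear combination of source response functions. For linear combinations of Gaussian sources, they prove that one-step lookahead asymptotically minimizes the posterior variance of the predictor, provided every source is sampled sufficiently often. Their analysis fixes the number of sources and the dimension and lets the budget grow, so the cost of discovery disappears in the limit. It leaves open target error, finite budgets, and nonlinear combinations.

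We study these three questions together, when the target sample is smaller than the dimension. A source can then be assessed with far fewer labels than are needed to learn it. How many fewer depends on how the target combines the sources. Some sources also become cheap to assess only after others have been learned, so the budget depends on the number of rounds.

**Our contributions** hold for Gaussian linear sources, a known Lipschitz link, and scarce target labels (Assumptions 1 and 2).

1. **The minimax budget.** We give upper and lower bounds that agree in $K$, $d$, $m$ and $\varepsilon$ up to $O(\log K)$, for every such link (Theorem 1). The lower bound covers all policies that select sites, including exact planning in any belief MDP.
2. **The value of each round.** For $m\le c\sqrt d$ and fixed accuracy, we determine the budget with $T$ rounds up to $O(\log K)$ (Theorem 2). No fixed number of rounds is nearly optimal for all links (Corollary 3).
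3. **A policy that assesses sources without learning them.** The policy attaining these bounds allows correlated and redundant sources, and it allows $K>d$ (Section 5).

## 2 RELATED WORK

**Multi-source learning.** Mansour et al. (2021) and Faw et al. (2020) study targets that are mixtures of source distributions. Harding et al. (2026) study minimax collection from biased sources under a budget, and Tian (2026) studies transfer between single-index models. Besides Anonymous (2026), the closest work is active multi-task representation learning (Chen et al., 2022; Wang et al., 2023), which learns source relevance adaptively in a low-rank linear model. Those guarantees require at least order $d$ labels from every source, and the lower bounds of Wang et al. concern specified sampling rules. Our budget can be polynomially smaller than $Kd$, our targets can be nonlinear, and our lower bounds cover all rules.

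**Multi-index models.** Abbe et al. (2023) introduced leap complexity to describe sequential feature learning. Damian et al. (2024; 2025) introduced the generative exponent and the generative leap. They show that efficient learning from target data alone takes about $d^{\max\{1,\ell^\star/2\}}$ samples, with lower bounds for restricted classes of algorithms. We use their exponent and their conditional Hermite expansions. Growing a subspace through conditional moments also follows their work and Diakonikolas et al. (2025). What is new here is the information-theoretic role of the exponent in a collection budget, and its refinement by rounds.

**Assessing sources from few labels.** Albalak et al. (2023) select auxiliary datasets by gradient alignment, which resembles our first-order statistic. Kong and Valiant (2018) estimate quadratic functionals of regression coefficients from about $\sqrt d$ labels, and we use this idea to reduce the number of rounds. Our recovery step is a noisy version of the approachability iteration of Blackwell (1956).

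## 3 ADAPTIVE DATA COLLECTION FOR TARGET ERROR

Fix an integer $s\ge1$, a constant $B\ge2\sqrt s$, and a known Lipschitz link $g:\mathbb R^s\to\mathbb R$ that is not invariant under translation along any line. Positive constants $c,C$ depend only on $g$ and $B$. We write $L=\log K$ and use $\|\cdot\|$ for Euclidean and operator norms.

**Sources and target.** Source $k$ has an independent iid stream with
$$X\sim N(0,\Sigma^k),\qquad Y\mid X\sim N\big(X^\top\theta^k,(\sigma^k)^2\big).$$
Let $\Theta=[\theta^1\cdots\theta^K]\in\mathbb R^{d\times K}$. The target sample has $m$ independent observations with
$$X\sim N(0,I_d),\qquad Y\mid X\sim N\big(g(U^\top X),1\big),$$
where $U\in\mathbb R^{d\times s}$ has orthonormal columns. Both $\Theta$ and $U$ are unknown.

**Assumption 1** (Bounded shifts and weights). The matrices $\Sigma^k$ are known, $B^{-1}I\preceq\Sigma^k\preceq BI$, and $\|\theta^k\|,\sigma^k\le B$. Every unit vector in the range of $U$ equals $\Theta\phi$ for some $\phi$ with $\|\phi\|_1\le B$.

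The target therefore applies $g$ to $s$ mixtures of the source response functions. Taking $g(z)=z$ gives a linear mixture, and taking $g$ to be a neural network gives a neural combination.

**Policies and budgets.** A policy first sees the target sample. In each round it requests any numbers of new observations from any sources, using everything seen so far. It does not choose their covariates. It finally returns a predictor $\psi$, and *succeeds* if
$$\mathbb E_{X\sim N(0,I_d)}\big(\psi(X)-g(U^\top X)\big)^2\le\varepsilon .$$
Let $n^\star$ be the least $n$ such that some policy uses at most $n$ source labels and succeeds with probability at least $2/3$ on every instance satisfying Assumption 1. Define $n_T$ likewise for policies with at most $T$ rounds. Thus $n_1$ is the non-adaptive budget.

**Assumption 2** (Scarce target labels). For sufficiently small $c_0$ and large $C_0$, depending only on $g$ and $B$,
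$$K\ge2s,\qquad 0<\varepsilon\le c_0,\qquad C_0L/\varepsilon^2\le m\le c_0d .$$

## 4 THE COST OF FINDING USEFUL SOURCES

**The exponent.** Let $Z\sim N(0,I_s)$ and $Y\mid Z\sim N(g(Z),1)$. For measurable $\tau:\mathbb R\to[-1,1]$, put
$$\chi_\tau(\xi)=\mathbb E\big[\tau(Y)e^{\xi^\top Z-\|\xi\|^2/2}\big].$$
This analytic function is the mean transformed label after $Z$ is shifted by $\xi$.

**Definition 1** (Round exponents). For a subspace $V\subseteq\mathbb R^s$ and an integer $\ell\ge1$, let
$$\Gamma_\ell(V)=\operatorname{span}\{\nabla\partial^\beta\chi_\tau(\xi):\ \xi\in V,\ |\beta|\le\ell-1,\ \tau\text{ as above}\}.$$
For $T\ge2$, let $\ell_T$ be the least $\ell$ such that the iterate $\Gamma_\ell^{T-1}(\{0\})$ equals $\mathbb R^s$. Put $\ell^\star=\ell_{s+1}$.

Informally, $\Gamma_\ell(V)$ contains the directions that moments of order at most $\ell$ reveal once $V$ is known. The sequence $\ell_T$ is finite, nonincreasing, and constant from $T=s+1$. Its last value $\ell^\star$ is the generative leap exponent (Lemma 4). For example, $\ell^\star=1$ for $g(z)=z$ and $\ell^\star=2$ for $g(z)=|z|$. Every positive integer occurs for some smooth Lipschitz link (Damian et al., 2024).

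**Theorem 1** (Minimax budget). *Define*
$$N(m)=\frac d\varepsilon+\frac{Kd}{m\varepsilon^2}+\frac{Kd}{m^{1/\ell^\star}} .$$
*Under Assumptions 1 and 2,*
$$c\,N(m)\le n^\star\le C\,N(m/L),\qquad c\,\frac{Kd}\varepsilon\le n_1\le C\,\frac{Kd}\varepsilon .$$

The first term pays for learning the useful sources. The second pays for finding sources whose contribution has size $\varepsilon$. The third pays for finding sources that the link conceals. To interpret it, note that $r$ labels give an estimate whose squared correlation with a source is about $r/d$. A statistic of order $\ell$ built from this estimate has squared signal $(r/d)^\ell$, which $m$ target labels detect when $m(r/d)^\ell\gtrsim1$.

Up to $O(\log K)$, adaptivity therefore saves the factor
$$\min\{K,\ m\varepsilon,\ m^{1/\ell^\star}/\varepsilon\}.$$
At fixed accuracy and with enough sources, this is $m$ for a linear mixture and $\sqrt m$ for its absolute value.

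**Theorem 2** (Labels against rounds). *Under Assumptions 1 and 2, suppose also that $m\le c_0\sqrt d$. For every $T\ge2$,*
$$c\left(\frac d\varepsilon+\frac{Kd}{m^{1/\ell_T}}\right)\le n_T\le C\left(\frac d\varepsilon+Kd\Big(\frac{L}{m\varepsilon^2}\Big)^{1/\ell_T}\right).$$
*Moreover, $n_{s+2}\le C\,N(m/L)$.*

**Corollary 3** (Every round can matter). *For every $T\ge2$, there is a smooth bounded Lipschitz link with $s=T$ for which, under the assumptions of Theorem 2,*
$$n_T\ge c\,\frac{Kd}{\sqrt m},\qquad n_{T+1}\le C\left(\frac d\varepsilon+\frac{KdL}{m\varepsilon^2}\right).$$

With $K=m$ and fixed $\varepsilon$, the extra round saves a factor of order at least $\sqrt m/\log m$. In particular, a pilot study followed by one optimized allocation can be polynomially worse than sequential collection.

## 5 IMPLEMENTING THE COLLECTION POLICY

**Screening.** The *moment estimate* of $\theta^k$ is the sample mean of $(\Sigma^k)^{-1}XY$. The first round requests $2r$ labels from each source, where $L\le r\le d$, and forms two independent moment estimates $\hat\theta^k,\check\theta^k$. We split the target sample into $s+2$ nearly equal blocks. The policy then works in stages, each with a fresh block. It maintains a subspace $W\subseteq\mathbb R^d$ of bounded dimension, initially $\{0\}$.

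**Probes.** Given $\lambda\in W$, a transformation $\tau$, an order $j\ge1$, and sources $k_2,\dots,k_j$, define the *probe* $b\in\mathbb R^d$ by
$$b^\top v=D^j\chi_\tau(U^\top\lambda)\big[U^\top v,U^\top\theta^{k_2},\dots,U^\top\theta^{k_j}\big]\quad\text{for all }v. \tag{1}$$
Every probe lies exactly in the range of $U$. The target sample is too small to estimate $b$, but it can estimate the *profile* $\Theta^\top b$. We estimate coordinate $k_1$ of the profile by the median of means, over the target block, of
$$\tau(Y)\,D_\lambda^j\big(e^{\lambda^\top X-\|\lambda\|^2/2}\big)\big[\hat\theta^{k_1},\dots,\hat\theta^{k_j}\big]. \tag{2}$$

**Acquisition and prediction.** A stage selects a bounded number of probes with well-separated estimated profiles. It approximates each by a signed average of sources and buys labels from those sources (Lemma 6). The resulting vectors span the next $W$. Finally, the policy fits $g(A^\top x)$ by least squares on the last target block, over matrices with $\|A\|\le1$ and columns in $W$.

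## 6 CONCLUSION

In the Gaussian model with a known link and scarce target labels, the adaptive budget is determined up to a logarithm by the generative leap exponent. Related exponents determine the value of each round at fixed accuracy when $m\le c_0\sqrt d$. We have not closed the factor $\log K$, matched the dependence on $\varepsilon$ for fewer than $s+2$ rounds, or treated $m>c_0d$. Whether some form of one-step lookahead attains these budgets is also open.

## REFERENCES

E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics. *COLT*, 2023.

A. Albalak, C. Raffel, and W. Y. Wang. Improving few-shot generalization by exploring and exploiting auxiliary data. *NeurIPS*, 2023.

Anonymous. Adaptive multi-source data collection under distribution shifts. Submission to ICLR 2027, 2026.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

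Y. Chen, S. S. Du, and K. Jamieson. Active multi-task representation learning. arXiv:2202.00911, 2022.

A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.

A. Damian, J. D. Lee, and J. Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

L. Devroye, A. Mehrabian, and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

I. Diakonikolas, G. Iakovidis, D. M. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. Preprint, 2025.

M. Faw, R. Sen, K. Shanmugam, C. Caramanis, and S. Shakkottai. Mix and match: An optimistic tree-search approach for learning models from mixture distributions. *NeurIPS*, 2020.

M. O. Harding, V. Singh, and K. Kandasamy. Learning from biased and costly data sources: Minimax-optimal data collection under a budget. arXiv:2602.17894, 2026.

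W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19:1145–1190, 2019.

Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, and K. Wu. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*, 2021.

Y. Tian. Multi-source transfer learning of sparse single-index models. arXiv:2606.29658, 2026.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

Y. Wang, Y. Chen, K. Jamieson, and S. S. Du. Improved active multi-task representation learning via Lasso. *ICML*, 2023.

## A NOTATION AND PROPERTIES OF THE EXPONENTS

We use three standard results.

- **Median of means** (Lugosi & Mendelson, 2019). From $p\ge C\log(1/\alpha)$ iid variables of variance $v$, this estimator has error at most $C\sqrt{v\log(1/\alpha)/p}$ with probability at least $1-\alpha$.
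- **Parametric uniform convergence** (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Suppose a loss has bounded second moment and is Lipschitz in a parameter ranging over a bounded set of bounded dimension, with a Lipschitz coefficient of bounded second moment. Its empirical mean over $p$ observations has expected uniform error $O(p^{-1/2})$.
- **Gaussian comparison** (Devroye et al., 2018). $\mathrm{TV}(N(0,A),N(0,I))\le\frac32\|A-I\|_F$.

Rotating the argument of $g$ and the columns of $U$ together leaves the problem unchanged. We may thus take any chain of subspaces of $\mathbb R^s$ to be spanned by initial coordinates. Let $h_\alpha$ be the orthonormal Hermite polynomials. For a coordinate subspace $V$ and a multi-index $\alpha$ on the remaining coordinates, put
$$\zeta_\alpha=\mathbb E[h_\alpha(Z_{V^\perp})\mid Y,Z_V].$$
By Jensen's inequality, $\mathbb E\zeta_\alpha^2\le1$ and $\zeta_\alpha$ has all moments.

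**Lemma 4** (Properties of the exponents).

1. *The iterates $\Gamma_\ell^j(\{0\})$ increase with $j$ and are constant from $j=s$. Also $\ell_2<\infty$ and $\Gamma_1(\mathbb R^s)=\mathbb R^s$.*
2. *Let $V\subseteq V'$ be coordinate subspaces with $\Gamma_\ell(V)\subseteq V'$. Then $\zeta_\alpha=0$ whenever $|\alpha|\le\ell$ and $\alpha$ involves a coordinate outside $V'$.*
3. *$\ell^\star$ is the generative leap exponent of $(Z,Y)$.*

*Proof.* The map $\Gamma_\ell$ is monotone, which gives the claim about iterates. Suppose $v$ is orthogonal to $\Gamma_1(\mathbb R^s)$, or to $\Gamma_\ell(\{0\})$ for every $\ell$. By analyticity, every $\chi_\tau$ is invariant along $v$. So is the law of the shifted label, and hence its mean $\mathbb Eg(Z+\xi)$. Gaussian convolution is injective, so $g$ is invariant along $v$, and $v=0$. This proves part 1.

For $\xi\in V$,
$$\partial^\alpha\chi_\tau(\xi)=\sqrt{\alpha!}\;\mathbb E\big[\tau(Y)e^{\xi^\top Z_V-\|\xi\|^2/2}\zeta_\alpha\big]. \tag{3}$$
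In part 2, the left side is a coordinate outside $V'$ of a vector in $\Gamma_\ell(V)$, so it vanishes. Uniqueness of Laplace transforms gives $\mathbb E[\tau(Y)\zeta_\alpha\mid Z_V]=0$ for every $\tau$. Hence $\zeta_\alpha=0$.

Damian et al. (2025) define the leap at a proper subspace $V$ as the least $|\alpha|\ge1$ with $\zeta_\alpha\ne0$. Starting at $\{0\}$, they repeatedly add the span of the coefficient tensors of that order, and take the largest leap encountered. By (3) and its derivatives along $V$, the leap at $V$ exceeds $\ell$ exactly when $\Gamma_\ell(V)\subseteq V$. No leap exceeds $\ell^\star$, since the iterates of $\Gamma_{\ell^\star}$ would then stay in $V$. Conversely, a step of order $\ell$ stays in $V+\Gamma_\ell(V)$. If $\ell^\star\ge2$, steps of smaller order therefore cannot leave the proper subspace $\Gamma_{\ell^\star-1}^s(\{0\})$. □

## B PROOFS OF THE UPPER BOUNDS

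We first control the screening estimates. We then recover a vector from its profile and analyze one stage.

### B.1 Screening and recovery

**Lemma 5** (Screening). *If $L\le r\le d$, then with probability at least $0.9$, for all $k,l$,*
$$\|\hat\theta^k\|\le C\sqrt{d/r},\qquad |\langle\hat\theta^k-\theta^k,\theta^l\rangle|+\|U^\top(\hat\theta^k-\theta^k)\|\le C\sqrt{L/r},$$
$$|\langle\hat\theta^k,\check\theta^l\rangle-\langle\theta^k,\theta^l\rangle|\le C\sqrt{dL}/r .$$

*Proof.* Given its labels, $\hat\theta^k$ is Gaussian with mean $\theta^k\sum_iY_i^2/(r\operatorname{Var}Y)$ and covariance at most $Br^{-2}\sum_iY_i^2\,I$. (If $\operatorname{Var}Y=0$, it is zero.) Chi-squared tail bounds give the first claim.

For a fixed $v$, the variable $v^\top(\Sigma^k)^{-1}XY$ has subexponential norm at most $C\|v\|$. By Bernstein's inequality, for moment estimates $\tilde\theta^k$ from $p\ge L$ labels and at most $K^2$ fixed pairs $(v,k)$,
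$$\mathbb E\max_{(v,k)}|\langle v,\tilde\theta^k-\theta^k\rangle|\le C\max\|v\|\sqrt{L/p}. \tag{4}$$
Apply (4) to $\hat\theta$ with $v=\theta^l$, and use Assumption 1 for the columns of $U$. Then condition on $\hat\theta$ and apply (4) to $\check\theta$ with $v=\hat\theta^k$. Markov's inequality completes the proof. □

We condition on screening data satisfying Lemma 5 for the rest of this appendix.

**Lemma 6** (Recovery from a profile). *Let $b=\Theta\phi$ with $\|\phi\|_1\le A$, where $A$ is a known constant. Suppose we are given $\hat c$ with $\|\hat c-\Theta^\top b\|_\infty\le\gamma$, where $\sqrt{L/r}\le\gamma\le1$. With $d\lceil1/\gamma\rceil$ new labels we can compute $w$ such that $\mathbb E\|w-b\|^2\le C\gamma$. If also $\sqrt{dL}/r\le\gamma$, one round suffices.*

*Proof.* Let $J=\lceil1/\gamma\rceil$. Step $i\le J$ chooses a sign $e_i$ and a source $k_i$, and forms a moment estimate $\tilde\theta_i$ from $d$ new labels of that source. It estimates $\Theta^\top\theta^{k_i}$ by $\hat G_i=(\langle\hat\theta^l,\tilde\theta_i\rangle)_{l\le K}$. By (4) and Lemma 5,
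$$\mathbb E\|\hat G_i-\Theta^\top\theta^{k_i}\|_\infty\le C\sqrt{d/r}\sqrt{L/d}+C\sqrt{L/r}\le C\gamma. \tag{5}$$
Define
$$S_t=\sum_{i\le t}(Ae_i\theta^{k_i}-b),\qquad \hat p_t=\sum_{i\le t}(Ae_i\hat G_i-\hat c),$$
and choose $(e_{t+1},k_{t+1})$ to minimize the signed coordinate $e\,\hat p_t^{\,k}$.

Put $\Delta_t=\|\hat p_t-\Theta^\top S_t\|_\infty$, so that $\mathbb E\Delta_t\le Ct\gamma$. Then
$$\langle S_t,Ae_{t+1}\theta^{k_{t+1}}\rangle\le-A\|\hat p_t\|_\infty+A\Delta_t,\qquad -\langle S_t,b\rangle\le A\|\hat p_t\|_\infty+A\Delta_t .$$
Hence $\mathbb E\|S_{t+1}\|^2\le\mathbb E\|S_t\|^2+Ct\gamma+C$, and $\mathbb E\|S_J/J\|^2\le C\gamma$.

Return $w=(A/J)\sum_ie_i\tilde\theta_i$. The vector $w-b-S_J/J$ is an average of $J$ martingale differences with second moments at most $C$. Its second moment is thus at most $C\gamma$.

For one round, use $\hat G_i=(\langle\hat\theta^l,\check\theta^{k_i}\rangle)_{l\le K}$ instead. Lemma 5 again bounds its error by $C\gamma$, and all choices can now be made before any new label arrives. □

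### B.2 One stage

Say that $W$ *$\delta$-covers* $V$ if $\operatorname{dist}(Uv,W)\le\delta\|v\|$ for all $v\in V$. We use only finitely many pairs $(V,\ell)$, all determined by $g$.

**Lemma 7** (Progress in one stage). *There are constants $C_1\ge1\ge\delta_1>0$ with the following property. Suppose $W$ $\delta$-covers $V$, where $\delta\le\delta_1$, and let $0<\eta\le\delta^2$. For a constant $C'$ that may also depend on $\delta$ and $\dim W$, assume*
$$(d/r)^\ell L/m\le\eta^2/C'. \tag{6}$$
*One stage uses at most $C'd/\eta$ labels and returns $W'$ of dimension at most $C'$. With probability at least $1-1/(10(s+1))$:*

1. *$W'$ $C_1\delta$-covers $\Gamma_\ell(V)$;*
2. *if $\Gamma_\ell(V)=\mathbb R^s$, then $W'$ $C_1\sqrt\eta$-covers $\mathbb R^s$.*

*If also $\sqrt{dL}/r\le\eta/C'$, the stage takes one round.*

*Proof.* Fix finitely many triples $(\tau,\xi,\beta)$ whose vectors $\nabla\partial^\beta\chi_\tau(\xi)$ span $\Gamma_\ell(V)$. Let $R$ bound the norms of these $\xi$. Form all probes (1) with $\tau$ from this list, $j\le\ell$, and $\lambda$ in a $\delta$-net of the ball of radius $R$ in $W$. Every probe has norm at most $C$.

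**Estimating profiles.** Shifting $X$ by $\lambda$ shows that
$$\mathbb E\big[\tau(Y)e^{\lambda^\top X-\|\lambda\|^2/2}\big]=\chi_\tau(U^\top\lambda).$$
Thus (2) has mean $D^j\chi_\tau(U^\top\lambda)[U^\top\hat\theta^{k_1},\dots,U^\top\hat\theta^{k_j}]$. By Lemma 5, this is within $C\sqrt{L/r}$ of $b^\top\theta^{k_1}$.

The derivative of the exponential in directions $v_1,\dots,v_j$ is the exponential times a fixed polynomial in $v_i^\top(X-\lambda)$ and $v_i^\top v_l$. By multilinearity, its second moment is at most $C\prod_i\|v_i\|^2$. For (2), this is at most $C(d/r)^\ell$.

Let $\gamma=c'\eta\le\delta/4$, where $c'$ is small and depends on $\delta$. Since $r,m\le d$, we have $L/r\le(d/r)^\ell L/m$. Take $C'$ large. Median of means, (6), and a union bound over $O(K^\ell)$ coordinates show that all profiles have error at most $\gamma$, except with probability $1/(20(s+1))$. Also $\sqrt{L/r}\le\gamma$.

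**Selecting probes.** On the range of $U$, Assumption 1 gives
$$\|b\|/B\le\|\Theta^\top b\|_\infty\le B\|b\| .$$
Select a maximal set of probes whose estimated profiles are pairwise more than $\delta$ apart in $\|\cdot\|_\infty$. These probes are $\delta/(2B)$-separated in a bounded $s$-dimensional set, so there are at most $(C/\delta)^s$ of them. The policy aborts if there are more. Every probe is within $2B\delta$ of a selected one.

Apply Lemma 6 to each selected probe, and let $W'$ be the span of the outputs. For small $c'$, Markov's inequality shows that every output is within $\sqrt\eta$ of its probe, except with probability $1/(20(s+1))$.

**Coverage.** For each listed triple, the net contains $\lambda$ with $\|U^\top\lambda-\xi\|\le(R+1)\delta$. So $U\nabla\partial^\beta\chi_\tau(\xi)$ is within $C\delta$ of $U\nabla\partial^\beta\chi_\tau(U^\top\lambda)$. Each coordinate vector of $\mathbb R^s$ equals $U^\top\Theta\phi$ for some $\|\phi\|_1\le B$. By multilinearity, the latter vector is a combination of probes with absolute coefficient sum at most $B^{\ell-1}$.

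Consequently, for every $v\in\Gamma_\ell(V)$, some combination of selected probes with absolute coefficient sum at most $C\|v\|$ lies within $C\delta\|v\|$ of $Uv$. This constant does not depend on $\delta$ or $W$. Replacing the probes by their outputs proves part 1.

Now suppose $\Gamma_\ell(V)=\mathbb R^s$ and $C\delta_1\le1/2$. The approximation remainder again lies in the range of $U$ and has at most half the norm. Repeating the approximation represents $Uv$ exactly by selected probes, with absolute coefficient sum at most $2C\|v\|$. This proves part 2. □

### B.3 Proof of the upper bounds in Theorems 1 and 2

Let $\ell=\ell^\star$ and $V_i=\Gamma_\ell^i(\{0\})$, and let $p\le s$ be the first index with $V_p=\mathbb R^s$. For $i=1,\dots,p$, apply Lemma 7 with $V=V_{i-1}$, $\delta=\delta_1C_1^{i-p-1}$ and $\eta=\delta^2$. The resulting subspace $\delta_1$-covers $\mathbb R^s$.

Since $\Gamma_1(\mathbb R^s)=\mathbb R^s$, one more stage, of order $1$ and with $\eta=c\varepsilon$, gives a $C_1\sqrt{c\varepsilon}$-cover $W$ of bounded dimension. Condition (6) holds in all stages for
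$$r=\Big\lceil Cd\max\big\{(L/m)^{1/\ell^\star},\ L/(m\varepsilon^2)\big\}\Big\rceil,$$
and Assumption 2 gives $L\le r\le d$.

Let $P_W$ be the projection onto $W$. The matrix $A=P_WU$ is feasible for the final fit and has excess error at most $\varepsilon/2$ when $c$ is small. The squared loss is Lipschitz in $A$ with coefficient $C(1+|Y|+\|P_WX\|)\|P_WX\|$. By uniform convergence, fitting adds at most $C/\sqrt m\le\varepsilon/2$ with probability $0.9$.

The total failure probability is at most $0.3$. The budget is at most $2Kr+Cd/\varepsilon\le CN(m/L)$.

This policy takes at most $Cd/\varepsilon$ labels from any one source. Requesting that many from every source in advance gives $n_1\le CKd/\varepsilon$.

If $m\le\sqrt d$, then $r\ge CdL/(m\varepsilon^2)$ implies the one-round condition of Lemma 7 in every stage. The policy then uses at most $s+2$ rounds.

For $T$ rounds, use order $\ell_T$, so that $p\le\min\{s,T-1\}$. Omit the extra stage and take $\eta=c\varepsilon$ in stage $p$. All conditions hold for $r=\lceil Cd(L/(m\varepsilon^2))^{1/\ell_T}\rceil$, which gives the stated budget. □

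## C PROOFS OF THE LOWER BOUNDS

We hide the useful sources at random indices. A policy cannot succeed without sampling them heavily, and it cannot tell from a light sample which ones they are. Throughout, $\Sigma^k=I$ and $\sigma^k=1$, all streams are generated in advance, and the policy has budget $n$.

### C.1 Finding and learning a hidden source

At most $n/(r+1)$ sources receive more than $r$ labels. Consider at most $s$ random indices. Suppose that, given the information on which the requests are based, each index takes any one value with probability at most $2/K$. Then
$$\Pr(\text{one of these sources receives more than }r\text{ labels})\le\frac{2sn}{K(r+1)}. \tag{7}$$

**Lemma 8** (A missing direction prevents success). *Suppose that, given some side information, the first $s-1$ columns of $U$ are fixed and the last is $\sqrt{1-\eta}\,e+\sqrt\eta\,\omega$. Here $C\varepsilon\le\eta\le1$, the unit vector $e$ is fixed (and absent if $\eta=1$), and $\omega$ is uniform on the unit sphere of a subspace of dimension at least $d/2$ orthogonal to the fixed vectors. A predictor computed from the side information and data $\mathcal D$ succeeds with probability at most*
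$$C\,\big(I(\omega;\mathcal D\mid\text{side information})+1\big)/d .$$

*Proof.* Let $v_j$ be the squared norm of the part of $g$ with Hermite degree $j$ in its last argument. Then $v=\sum_{j\ge1}v_j>0$. Two values $\omega,\omega'$ give last columns with inner product $t=1-\eta+\eta\langle\omega,\omega'\rangle$. Their response functions have squared distance
$$2\sum_{j\ge1}v_j(1-t^j)\ge2v\eta\big(1-|\langle\omega,\omega'\rangle|\big).$$
This exceeds $4\varepsilon$ if $|\langle\omega,\omega'\rangle|\le1/2$. Any one predictor therefore succeeds on a set of $\omega$ of measure at most $p=2e^{-cd}$. Fano's inequality bounds the success probability by $(I+\log2)/\log(1/p)$. □

We apply the lemma to the policy stopped when it first asks for more than $r$ labels from the relevant source. This bounds the probability of succeeding without such a request.

### C.2 Proof of Theorem 1: the first two terms and non-adaptive collection

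Put $\eta=C\varepsilon$ as in Lemma 8, and let $d'=d-s$. Sources $1,\dots,s$ have the coordinate vectors $e_1,\dots,e_s$ as coefficients. The others have $\theta^k=\sqrt\eta\,\omega_k$, with independent $\omega_k$ uniform on the unit sphere of the last $d'$ coordinates. Choose $H$ uniformly among these others, write $\omega=\omega_H$, and set
$$U=\big[e_1,\dots,e_{s-1},\ \sqrt{1-\eta}\,e_s+\sqrt\eta\,\omega\big].$$
Assumption 1 holds.

A target observation has KL divergence at most $C\eta$ from the model with last column $e_s$. An observation from source $H$ has divergence at most $C\eta$ from the model with zero coefficient. Any fixed collection $\mathcal D$ of $p$ such observations thus satisfies
$$I(\omega;\mathcal D)\le Cp\eta. \tag{8}$$
Take $H$ and all other sources as side information. By Lemma 8, the probability of succeeding with at most $cd/\varepsilon$ labels from $H$ is at most $0.1$. Hence $n^\star\ge cd/\varepsilon$.

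A first-round request depends only on the target sample, which is independent of $H$. Equation (7) therefore gives $n_1\ge cKd/\varepsilon$.

**Lemma 9** (Little shared information). *The mutual information between the target sample and the first $r$ observations of source $H$ is at most $Cmr\eta^2/d$.*

*Proof.* Write an observation $O$ of either kind as $(x,o)$, where $x$ contains the last $d'$ covariates and $o$ contains the other covariates and the label. The law of $o$ given $x$ depends only on $z=\omega^\top x$. The label has unit variance and a mean that is $C\sqrt\eta$-Lipschitz in $z$.

Let $\kappa_j=\mathbb E\big[\mathbb E[h_j(z)\mid o]^2\big]$. Convexity of the $\chi^2$ divergence gives, for an independent copy $z'$,
$$\sum_{j\ge1}\kappa_j=\mathbb E_z\chi^2(P_{o\mid z}\,\|\,P_o)\le\mathbb Ee^{C\eta(z-z')^2}-1\le C\eta .$$

Let $\mathcal D$ contain $p$ other observations, and let $\omega,\omega'$ be independent posterior draws given $\mathcal D$. The Hermite expansion yields
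$$I(O;\mathcal D)\le\mathbb E\chi^2(P_{O\mid\mathcal D}\,\|\,P_x\otimes P_o)=\sum_{j\ge1}\kappa_j\mathbb E\langle\omega,\omega'\rangle^j\le C\eta\Big(\mathbb E\|\mathbb E[\omega\mid\mathcal D]\|^2+\mathbb E\langle\omega,\omega'\rangle^2\Big).$$
Under the prior, $\mathbb Ee^{v^\top\omega}\le e^{\|v\|^2/(2d')}$ for all $v$, and $\mathbb Ee^{d'(v^\top\omega)^2/4}\le\sqrt2$ for unit $v$. The variational formula for KL divergence therefore bounds the last two expectations by $2I(\omega;\mathcal D)/d'$ and $4(I(\omega;\mathcal D)+1)/d'$. By (8),
$$I(O;\mathcal D)\le C\eta(p\eta+1)/d .$$
Apply the chain rule over the smaller of the two samples. Each term is at most the information between one observation and at most $m+r$ others. The total is at most $C\min\{m,r\}\,\eta\,((m+r)\eta+1)/d$. Since $m\eta\ge1$, the claim follows. □

Take $r=\lfloor cd/(m\varepsilon^2)\rfloor\le cd/\varepsilon$. Let $Q$ be the law in which the target sample has its original marginal distribution but is independent of $H$ and all streams.

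Whether the policy ever asks for more than $r$ labels from $H$ is determined by $H$, the target sample, the other streams, the policy's random seed, and the first $r$ observations of $H$. By Lemma 9 and Pinsker's inequality, the probability of this event differs by at most $0.1$ from its probability under $Q$. Under $Q$, (7) applies. Thus
$$\Pr(\text{success})\le0.2+\frac{2sn}{K(r+1)}, \tag{9}$$
and $n^\star\ge cKd/(m\varepsilon^2)$. This also gives the third term when $\ell^\star=1$.

### C.3 Proof of Theorem 1: the leap term

**The prior.** Draw all $\theta^k$ independently from $N(0,I/d)$. Choose a uniform ordered tuple $H$ of $s$ distinct indices. Write $\Theta_H=[\theta_1\cdots\theta_s]$ for their coefficients, and obtain $U$ from $\Theta_H$ by Gram–Schmidt.

Let $G$ be the event that all singular values of $\Theta_H$ lie in $[1/2,2]$. Assumption 1 holds if $G$ occurs and every $\|\theta^k\|\le2$. This has probability at least $1-CKe^{-cd}\ge0.99$. A policy meeting our requirement thus succeeds with probability at least $0.65$ under the prior.

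For an integer $\ell\ge2$, put
$$r=\lfloor c_1dm^{-1/\ell}\rfloor,\qquad\rho=r/d .$$
We choose $c_1$ small, and then $c_0$ small in terms of $c_1$. Given $H$ and all other sources, the target sample and $r$ labels from the last hidden source carry information at most $C(m+r)$ about $\theta_s$, by comparison with pure-noise labels. Lemma 8 with $\eta=1$ gives
$$\Pr(\text{success with at most }r\text{ labels from the last hidden source})\le0.1. \tag{10}$$

**Revealed information.** Given an initial coordinate subspace $V$, call hidden source $i$ *unrevealed* if $i>\dim V$. Let $\mathcal S_V$ contain:

- $H$ and the policy's random seed;
- the coefficients and streams of all sources except the unrevealed ones;
- for each unrevealed source, its first $r$ observations and the projection $a_i$ of $\theta_i$ onto the span of their covariates.

Given $\mathcal S_V$, the residuals $\nu_i=\theta_i-a_i$ are independent $N(0,\Pi_i/d)$. Here $\Pi_i$ is a projection of rank $d-r$ with $\Pi_ia_i=0$. Unconditionally, $d\|a_i\|^2\sim\chi^2_r$.

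**Lemma 10** (A leap hides sources). *Suppose $V$ is proper and $\Gamma_{\ell-1}(V)\subseteq V$. Let $Q$ generate each target label from the law of $Y$ given $Z_V$, using only the first $\dim V$ columns of $U$. The joint law of $\mathcal S_V$ and the target sample is within $0.1$ in total variation of its law under $Q$.*

*Proof.* Let $q=s-\dim V$. With probability at least $0.99$, every $\|a_i\|^2\le100s\rho$. Fix such a value of $\mathcal S_V$.

First replace the target label by its cell in a finite partition of $\mathbb R$. The likelihood ratio $\Lambda_U$ of one target observation against $Q$ then belongs to $L^2(Q)$. Our bounds will not depend on the partition, so refining it proves the result for the original labels.

**Correlation of likelihood ratios.** Expand $\Lambda_U$ in Hermite polynomials of $\bar U^\top X$, where $\bar U$ contains the last $q$ columns of $U$. The coefficients are conditional expectations of the $\zeta_\alpha$. They have second moments at most one and vanish in degrees $1,\dots,\ell-1$ by Lemma 4.

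Let $U'$ be a conditionally independent copy of $U$, and put $\mu=\|\bar U^\top\bar U'\|$. The correlation between the parts of degree $j$ is given by the $j$th tensor power of $\bar U^\top\bar U'$. Hence
$$\mathbb E_Q[\Lambda_U\Lambda_{U'}]\le F(\mu):=1+\sum_{j\ge\ell}\binom{j+q-1}{j}\mu^j\le(1-\mu)^{-q}.$$
Redefine $\mu=0$ outside $G\cap G'$. Let $\bar\Lambda=\mathbb E_U[1_G\prod_{t\le m}\Lambda_U(X_t,Y_t)]$. Then $\mathbb E_Q\bar\Lambda^2\le\mathbb EF(\mu)^m$.

**Small overlaps.** Let $P$ project orthogonally to the revealed columns of $U$. On $G\cap G'$, the projected unrevealed coefficient matrices have singular values in $[1/2,2]$. So $\mu\le C\max_{i,j}|\langle\theta_i,P\theta_j'\rangle|$, where
$$\langle\theta_i,P\theta'_j\rangle=\langle a_i,Pa_j\rangle+\langle Pa_i,\nu'_j\rangle+\langle\nu_i,P\theta'_j\rangle .$$
The first term is at most $C\rho$ in absolute value. The second is centered Gaussian with variance at most $1/d$. Given a primed copy in $G'$, the third is centered Gaussian with variance at most $4/d$.

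Thus $\mu\le C\rho+\Xi$ for a variable $\Xi\in[0,1]$ with $\Pr(\Xi>t)\le Ce^{-cdt^2}$. For $\mu\le1/2$ we have $F(\mu)\le e^{C\mu^\ell}$. Since $\ell\ge2$ and $m\le c_0d$,
$$\mathbb E[F(\mu)^m;\mu\le\tfrac12]\le e^{Cm\rho^\ell}\,\mathbb Ee^{Cm\Xi^2}\le e^{Cc_1^\ell}(1+Cm/d).$$

**Large overlaps.** The event $\mu>1/2$ has probability at most $Ce^{-cd}$. Let $\Delta_i$ be the distance of an unrevealed $\theta'_i$ from the span of $U$ and the other columns of $\Theta_H'$. On $G\cap G'$,
$$1-\mu^2=s_{\min}\big((I-\bar U\bar U^\top)\bar U'\big)^2\ge\frac1{4q}\min_i\Delta_i^2 .$$
The range of $\Pi_i$ contains a subspace of dimension at least $d-r-2s\ge d/2$ orthogonal to that span. So $d\Delta_i^2$ stochastically dominates $\chi^2_{\lceil d/2\rceil}$.

The formula $\mathbb E(\chi^2_a)^{-p}=\prod_{i=1}^p(a-2i)^{-1}$ gives $\mathbb E\Delta_i^{-2p}\le4^p$ for integers $p\le d/8$. Taking $p=2qm$ gives $\mathbb E(1-\mu)^{-2qm}\le C^m$. By Cauchy–Schwarz,
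$$\mathbb E[F(\mu)^m;\mu>\tfrac12]\le C^me^{-cd}.$$

**Total variation.** For any fixed $\alpha>0$, small $c_1$ and $c_0$ now ensure $\mathbb E_Q\bar\Lambda^2\le1+\alpha$. Put $\pi=\Pr(G^c\mid\mathcal S_V)$, so that $\mathbb E_Q\bar\Lambda=1-\pi$. The conditional total variation distance is at most $\sqrt{\alpha+2\pi}+\pi$. Since $\mathbb E\pi\le Ce^{-cd}$, averaging over $\mathcal S_V$ proves the lemma. □

For $\ell=\ell^\star\ge2$, the subspace $V=\Gamma_{\ell-1}^s(\{0\})$ is proper and fixed by $\Gamma_{\ell-1}$. Whether some unrevealed source ever receives more than $r$ labels is determined by $\mathcal S_V$ and the target sample.

Under $Q$, given the revealed indices, the unrevealed indices are uniform and independent of all streams and target data. Lemma 10, (7) and (10) therefore give (9). Hence $n^\star\ge cK(r+1)\ge cKd/m^{1/\ell^\star}$. This completes the proof of Theorem 1. □

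### C.4 Proof of Theorem 2: the lower bound

We keep the prior and notation of Section C.3. Some unrevealed sources may now be easy to identify. The next lemma shows that identifying them does not expose further sources until they have been sampled heavily.

**Lemma 11** (One layer at a time). *Let $V\subseteq V'$ be initial coordinate subspaces with $\Gamma_{\ell-1}(V)\subseteq V'$, and suppose $1\le r\le d/2$. There is a law $Q$ with the same distribution of $H$ and the sources, whose target labels use only the first $\dim V'$ hidden sources. The two joint laws of $\mathcal S_V$ and the target sample have total variation distance at most*
$$C\big(m/\sqrt d+\sqrt{m/r}+\sqrt{m\rho^\ell}\big).$$

*Proof.* We change the rule generating target labels in three steps.

**Removing orthonormalization.** Replace $U$ by $\Theta_H$. The Gaussian QR decomposition gives $\mathbb E\|U-\Theta_H\|_F^2\le C/d$. Since $g$ is Lipschitz and the noise is Gaussian, this costs at most $C\sqrt{m/d}$ by Pinsker's inequality.

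**Making the labels independent.** Let $\mathbf X$ be the target design. Given $\mathcal S_V$ and $\mathbf X$, the vectors $\mathbf X\nu_i$ are independent $N(0,\mathbf X\Pi_i\mathbf X^\top/d)$. Replace them by independent $N(0,(1-\rho)I_m)$ vectors. We have
$$\mathbb E\Big\|\frac{\mathbf X\Pi_i\mathbf X^\top}{d-r}-I_m\Big\|_F^2=\frac{m(m+1)}{d-r},$$
so Gaussian comparison bounds the cost by $Cm/\sqrt d$.

Define $w_t\in\mathbb R^s$ by $w_{t,i}=\theta_i^\top X_t$ for revealed sources and $w_{t,i}=a_i^\top X_t/\sqrt\rho$ otherwise. The labels are now drawn independently from a kernel $p(\cdot\mid w_t)$. This kernel adds unit Gaussian noise to
$$g\big(w_V,\ \sqrt\rho\,w_{V^\perp}+\sqrt{1-\rho}\,Z'\big),$$
where $Z'$ is an independent standard Gaussian vector.

**Removing the later sources.** Let $\bar p$ be the average of $p$ over standard Gaussian values of the coordinates outside $V'$. Define $Q$ by drawing labels from $\bar p$. The cost of this change is the expectation of
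$$\mathrm{TV}\Big(\bigotimes_tp(\cdot\mid w_t),\ \bigotimes_t\bar p(\cdot\mid w_t)\Big)\in[0,1].$$
Given $\mathcal S_V$, the $w_t$ are iid centered Gaussian. Their covariance is the Gram matrix of the revealed $\theta_i$ and the vectors $a_i/\sqrt\rho$. Its diagonal entries have mean one and variance at most $2/r$, and its other entries have second moment $1/d$. At a further cost $C\sqrt{m/r}$, we may therefore evaluate the expectation with iid standard Gaussian $w_t$.

For standard Gaussian $w$, take $\operatorname{law}(Y,Z_V)\otimes N(0,I)$ as the reference measure for $(Y,w_V,w_{V^\perp})$. By Mehler's formula, the density induced by $p$ is
$$\Lambda=\sum_\alpha\rho^{|\alpha|/2}\zeta_\alpha h_\alpha(w_{V^\perp}).$$
The density $\bar\Lambda$ induced by $\bar p$ keeps only the terms supported in $V'$. Lemma 4 gives $\mathbb E(\Lambda-\bar\Lambda)^2\le C\rho^\ell$ under the reference measure.

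Split $\bar\Lambda-1$ into the terms of degree below $\ell$ and the remainder. The first part has $2\ell$th moment at most $C\rho^\ell$, and the second has second moment at most $C\rho^\ell$. Hence $\Pr(\bar\Lambda<1/2)\le C\rho^\ell$, and
$$\mathbb E\big(\sqrt\Lambda-\sqrt{\bar\Lambda}\big)^2\le2\,\mathbb E(\Lambda-\bar\Lambda)^2+\mathbb E\big[|\Lambda-\bar\Lambda|;\bar\Lambda<\tfrac12\big]\le C\rho^\ell .$$
Squared Hellinger distance is subadditive over products, so the last change costs at most $C\sqrt{m\rho^\ell}$. □

If $\ell_T=\ell^\star$, Theorem 1 already gives the lower bound. We may thus assume $T\le s$ and $\ell=\ell_T\ge2$. Put $V_j=\Gamma_{\ell-1}^j(\{0\})$, so that $V_{T-1}$ is proper.

Call round $j$ *premature* if, at its end, some hidden source $i>\dim V_{j-1}$ has received more than $r$ labels in total. Let $E_j$ be the event that $j$ is the first premature round. The target sample is independent of $H$, so (7) bounds $\Pr(E_1)$.

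For $j\ge2$, if no earlier round is premature, every hidden source $i>\dim V_{j-2}$ has supplied at most $r$ labels when round $j$ is chosen. Hence $E_j$ is determined by $\mathcal S_{V_{j-2}}$ and the target sample.

Apply Lemma 11 with $V=V_{j-2}$ and $V'=V_{j-1}$. Its error is at most $0.1/s$, because
$$m/\sqrt d\le c_0,\qquad m/r\le2c_0^2/c_1,\qquad m\rho^\ell\le c_1^\ell .$$
Under its law $Q$, (7) applies to the hidden sources $i>\dim V_{j-1}$.

If no round is premature, the last hidden source receives at most $r$ labels. Summing over $j\le T$ and using (10),
$$0.65\le\Pr(\text{success})\le0.2+\frac{2s^2n}{K(r+1)}.$$
Thus $n_T\ge cKd/m^{1/\ell_T}$. Together with $n_T\ge n^\star\ge cd/\varepsilon$, this proves Theorem 2. □

## D PROOF OF COROLLARY 3: EVERY ROUND CAN MATTER

Let $s=T$ and let $\Phi$ be the standard normal distribution function. Define
$$g_{s+1}=0,\qquad g_j=\sin\big(2\pi\Phi(z_j)+g_{j+1}\big),\qquad g=g_1 .$$
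This link is smooth, bounded and Lipschitz. Let $V_j$ be the span of the first $j$ coordinates. We show by induction that $\Gamma_1(V_{j-1})=V_j$.

If coordinate $j$ is not shifted, $2\pi\Phi(Z_j)$ is uniform on the circle. The law of $g_j$ is then unaffected by shifts of later coordinates. Hence $\Gamma_1(V_{j-1})\subseteq V_j$. Monotonicity and the induction hypothesis give $\Gamma_1(V_{j-1})\supseteq V_{j-1}$.

Suppose $\Gamma_1(V_{j-1})=V_{j-1}$. Equation (3) gives $\mathbb E[Z_j\mid Y,Z_{<j}]=0$. Gaussian convolution is injective on finite signed measures, so $\mathbb E[Z_j\mid g(Z),Z_{<j}]=0$ as well.

Consider the event that $|2\pi\Phi(Z_i)-\pi|<1/2$ for all $i<j$. It has positive probability and is independent of $(Z_j,g_j)$. On this event, each outer sine is strictly monotone in its inner argument on $[-1,1]$, so $g(Z)$ and $Z_{<j}$ determine $g_j$. It follows that $\mathbb E[Z_jg_j]=0$.

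However, $\cos(2\pi\Phi(z))$ is even and $z\sin(2\pi\Phi(z))<0$ for $z\ne0$. Therefore
$$\mathbb E[Z_jg_j]=\mathbb E\big[Z_j\sin(2\pi\Phi(Z_j))\big]\,\mathbb E[\cos g_{j+1}]<0,$$
a contradiction.

Thus $\Gamma_1^j(\{0\})=V_j$ for every $j\le s$. In particular, $g$ is not invariant along any line, $\ell_{T+1}=1$, and $\ell_T\ge2$. Theorem 2 gives both bounds. □
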